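# A Short Proof of Asymptotic Normality for Private Network Connectedness Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistics on who is connected to whom can be published under differential privacy, but their users need to know how the added noise is distributed. Rutter, Liu and Rahimian (2026) prove that their private connectedness estimators are consistent and asymptotically normal. We give a short, self-contained proof of these results, for binary and continuous labels, under the original hypotheses. The leading error of each estimator is a sum with one term per node and one per edge. Adding the nodes one at a time gives a recursion for its characteristic function, and the normal limit follows by iteration. We need no covariance calculations, no concentration of conditional variances, and no existing central limit theorem. The same argument extends to networks with unbounded degrees.

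*Key words and phrases:* differential privacy, connectedness indices, asymptotic normality, Lindeberg method.

## 1. Introduction

Connectedness indices measure how often social ties cross group lines. A typical example is the share of high-income friends among low-income residents of a town. Since both incomes and friendships are sensitive, Rutter, Liu and Rahimian (2026), henceforth RLR, randomize the node labels, remove the resulting bias, and add Laplace noise to conceal individual edges.

Their main theorem on the accuracy of this procedure is Theorem 4.8. It says that the released index is asymptotically normal at rate $\sqrt n$, and that the Laplace noise has variance of exact order $n^{-2}$. Their Theorem 5.3 is the counterpart for continuous labels. The difficulty is dependence, because one noisy label enters the friend average of every neighbor. RLR handle it by constructing a vector martingale and proving that its conditional covariance concentrates. They then apply a martingale central limit theorem and the Cramér–Wold device, and they repeat this construction for continuous labels.

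In this paper, we derive both theorems and the accompanying consistency results from one elementary lemma, which we prove in full.

The idea is to follow a characteristic function as nodes are added. After a recentering, the contribution of the new node has conditional mean zero, so the linear term in Taylor's formula vanishes. In the quadratic term we can afford to delete the few earlier summands that involve the new node's neighbors, and the expectation then factors. Each node therefore multiplies the characteristic function by a Gaussian factor, up to an error of order $n^{-3/2}$.

Section 2 discusses earlier work. Section 3 gives the setting and the lemma. Sections 4 and 5 treat binary and continuous labels. Section 6 relaxes the degree bound, and Section 7 concludes. Proofs are in Appendix A.

## 2. Literature Review

The estimators and the statements of Theorems 4.2 and 5.1 are due to RLR. We also keep several elementary ingredients of their analysis: the identities for the means, the ordering of nodes, the treatment of the ratio through its numerator, and the split on whether the denominator is small. We derive what we need and invoke none of their results.

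Our recursion is a form of the method of Lindeberg (1922), which Rio (1997) and Bardet et al. (2008), among others, develop for dependent data. The closest precedents are Lemmas 2 and 3 of Bardet et al. These bound the error of normal approximation by covariances between each increment and the preceding partial sum, which must then be estimated in each application. Our recentering is a one-sided version of the projection of Hoeffding (1948). Deleting a neighborhood to obtain independence is a device from Stein (1972), used with characteristic functions by Tikhomirov (1980).

The normal limit in our lemma is itself known. It follows from the theorems for dependency graphs of Janson (1988) and Baldi and Rinott (1989); see Ross (2011, Section 3.2) for an exposition. De Jong (1987) and Kelejian and Prucha (2001) prove related theorems for quadratic forms. Quoting such a result would shorten RLR's argument by moving its difficult step elsewhere. The cumulant proof controls cumulants of every order. The Stein proofs solve a differential equation and use local dependence twice, first for the summands and then for their products. The martingale proofs need a law of large numbers for the conditional variances in addition to a central limit theorem. Our contribution is a complete proof of RLR's theorems in which one Taylor expansion and one deletion take the place of these steps.

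## 3. Privacy and Sums over Networks

Consider a sequence of undirected networks without self-loops. The $n$th has nodes $\{1,\dots,n\}$ and edge set $\mathcal E$. Node $i$ has neighborhood $N(i)$ and degree $d_i$. Put $a_{ij}=1/d_i$ for $j\in N(i)$, and $a_{ij}=0$ otherwise. In particular $a_{ii}=0$, and friend averages of isolated nodes are zero. The networks, true labels and privacy parameters are fixed, so all randomness comes from the mechanism.

**Assumption 3.1** (Bounded degree). One constant $\Delta$ bounds every degree in the sequence.

RLR's mechanisms have two stages. The first is $(\varepsilon_\ell,\delta_\ell)$-private for a change of one label. The second uses the noisy labels and is $(\varepsilon_e,\delta_e)$-private for a change of one edge. Changing first a label and then an edge shows that the probabilities $P,P'$ of an output event before and after satisfy $P\le e^{\varepsilon_\ell}(e^{\varepsilon_e}P'+\delta_e)+\delta_\ell$. This is their privacy argument, which we leave unchanged. Our subject is the distribution of the output.

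### 3.1. A Normal Approximation for Network Sums

**Definition 3.2** (Network sum). Let $X_1,\dots,X_n$ be independent. A *network sum with bound $K$* is a random variable
$$
F=\sum_k f_k(X_k)+\sum_{\{j,k\}\in\mathcal E,\ j<k}f_{jk}(X_j,X_k)
$$
whose terms are real and at most $K$ in absolute value.

The following lemma (proved in Section A.1) handles all the dependence in the problem.

**Lemma 3.3** (Normal approximation). *Under Assumption 3.1, there is a constant $C=C(K,\Delta)$ such that every network sum $F$ with bound $K$ satisfies $\operatorname{Var}F\le Cn$ and*
$$
\left|\mathbf E\,e^{\mathrm it(F-\mathbf EF)}-e^{-t^2\operatorname{Var}(F)/2}\right|\le Cn|t|^3
\qquad(t\in\mathbb R).
\tag{3.1}
$$
*Consequently, if network sums $F_n$ have a common bound and $\operatorname{Var}(F_n)/n\to s^2\ge0$, then $(F_n-\mathbf EF_n)/\sqrt n\Rightarrow\mathcal N(0,s^2)$.*

We never divide by the variance, so the degenerate limits that RLR allow need no separate treatment.

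Besides Taylor's formula and Markov's inequality, we use two textbook facts. By *Lévy's continuity theorem*, $U_n\Rightarrow U$ if the characteristic functions of $U_n$ converge pointwise to that of $U$. By *Slutsky's lemma*, if $U_n\Rightarrow U$, $V_n\xrightarrow{p}c$ for a constant $c$, and $R_n\xrightarrow{p}0$, then $V_nU_n+R_n\Rightarrow cU$.

## 4. Asymptotic Normality for Binary Labels: Cross-Type Connectedness

Each node has a label $l_i\in\{a,b\}$. Let $\mathcal A=\{i:l_i=a\}$. The individual and average connectedness are
$$
\rho_i=\sum_ja_{ij}\mathbf 1\{l_j=b\},
\qquad
\theta_n=\frac1{\#(\mathcal A)}\sum_{i\in\mathcal A}\rho_i\in[0,1].
$$
RLR's Algorithm 1 flips the labels independently with probability $p=1/(1+e^{\varepsilon_\ell})<1/2$. From the noisy labels $\hat l_i$ it computes
$$
w_i=\frac{\mathbf 1\{\hat l_i=a\}-p}{1-2p},
\qquad
\tilde\rho_i=\frac{\sum_ja_{ij}\mathbf 1\{\hat l_j=b\}-p\mathbf 1\{d_i>0\}}{1-2p},
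$$
$$
S_{0,n}=\sum_iw_i,\qquad S_{1,n}=\sum_iw_i\tilde\rho_i,\qquad B_n=\max\{S_{0,n},1\}.
$$
The estimator is $\hat\theta_n=S_{1,n}/B_n$, and the released value is $\hat\theta_n^{\mathrm{DP}}=\hat\theta_n+Z_n$. Given the noisy labels,
$$
Z_n\sim\operatorname{Lap}(0,\kappa/B_n),\qquad \kappa=\frac{2(1-p)}{(1-2p)^2\varepsilon_e}.
$$
This scale gives edge privacy. One edge changes only two of the $\tilde\rho_i$, each by at most $1/(1-2p)$, while $|w_i|\le(1-p)/(1-2p)$ and $B_n$ is unaffected.

Write $\Sigma_n=n^{-1}\operatorname{Cov}\big((S_{0,n},S_{1,n})^\top\big)$.

**Assumption 4.1** (Positive share of the target group). $\#(\mathcal A)/n\to\pi_{\mathcal A}\in(0,1]$.

The next theorem (proved in Section A.2) contains RLR's Theorems 4.6 and 4.8.

**Theorem 4.2** (Consistency, noise order and asymptotic normality). *Let Assumptions 3.1 and 4.1 hold.*

*(a) We have $\operatorname{Var}(Z_n)=\Theta(n^{-2})$ and $\hat\theta_n^{\mathrm{DP}}-\theta_n=O_p(n^{-1/2})$.*

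*(b) If also $\theta_n\to\theta$ and $\Sigma_n\to\Sigma$, then*
$$
\sqrt n(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,\sigma^2),
\qquad
\sqrt n(\hat\theta_n^{\mathrm{DP}}-\theta_n)\Rightarrow\mathcal N(0,\sigma^2),
$$
*where $\sigma^2=\zeta^\top\Sigma\zeta/\pi_{\mathcal A}^2$ and $\zeta=(-\theta,1)^\top$.*

The proof needs no joint limit for $S_{0,n}$ and $S_{1,n}$. It applies Lemma 3.3 once, to the scalar $S_{1,n}-\theta_nS_{0,n}$.

## 5. Asymptotic Normality for Continuous Labels: The Friend-Rank Slope

Now let the labels be $x_i\in[0,1]$, with friend averages $y_i=\sum_ja_{ij}x_j$. Let $v_n=n^{-1}\sum_i(x_i-\bar x)^2$, and let $\beta_n$ be the least-squares slope of $y$ on $x$ with an intercept.

RLR's Algorithm 2 forms $\hat x_i=x_i+z_i$ and $\hat y_i=\sum_ja_{ij}\hat x_j$. The $z_i$ are independent truncated Laplace variables on a fixed interval $[-A,A]$, with mean zero and variance $\sigma_z^2$. Put
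$$
\operatorname{nvar}=\sum_i(\hat x_i-\bar{\hat x})^2,
\qquad
\operatorname{ncov}=\sum_i(\hat x_i-\bar{\hat x})(\hat y_i-\bar{\hat y}).
$$
The algorithm returns $\perp$ if $\operatorname{nvar}\le(n-1)\sigma_z^2$. Otherwise it releases the slope
$$
\tilde\beta_n^{\mathrm{DP}}=\frac{\operatorname{ncov}+L_1}{\operatorname{nvar}-(n-1)\sigma_z^2}.
$$
Given the noisy labels, $L_1\sim\operatorname{Lap}(0,2\Delta_1/\varepsilon_e)$, where
$$
\Delta_1=\max_i|\hat x_i|\cdot\max_{j\ne k}\big(|\hat x_j-\bar{\hat x}|+|\hat x_k-\bar{\hat x}|\big)\le4(1+A)^2.
$$
Finally, define
$$
M_n=\sum_i(\hat x_i,\hat y_i,\hat x_i^2,\hat x_i\hat y_i)^\top,
\qquad
h(m)=\frac{m_4-m_1m_2}{m_3-m_1^2-\sigma_z^2},
$$
and set $\bar M_n=M_n/n$, $\mu_n=\mathbf E\bar M_n$ and $\tilde\beta_n=h(\bar M_n)$. Where a slope is undefined, give it any value.

The next theorem (proved in Section A.3) contains RLR's Proposition 5.2 and Theorem 5.3.

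**Theorem 5.1** (Consistency and asymptotic normality of the slope). *Let Assumption 3.1 hold.*

*(a) If $v_n\to v>0$ and $\beta_n\to\beta$, then $\Pr(\perp)\to0$ and $\tilde\beta_n^{\mathrm{DP}}\xrightarrow{p}\beta$.*

*(b) Suppose that $\mu_n\to\mu$, that $n^{-1}\operatorname{Cov}(M_n)\to\Sigma$, and that the denominator of $h$ is positive at $\mu$. Then $\Pr(\perp)\to0$, $\sqrt n(\tilde\beta_n^{\mathrm{DP}}-\tilde\beta_n)\xrightarrow{p}0$, and*
$$
\sqrt n(\tilde\beta_n-\beta_n)\Rightarrow\mathcal N(0,\tau^2),
\qquad
\sqrt n(\tilde\beta_n^{\mathrm{DP}}-\beta_n)\Rightarrow\mathcal N(0,\tau^2),
$$
*where $\tau^2=\nabla h(\mu)^\top\Sigma\,\nabla h(\mu)$.*

The two slopes are values of $h$ at points a distance $O_p(1/n)$ apart, so one linearization treats both.

## 6. Networks with Unbounded Degrees

RLR point out that their simulated networks do not satisfy a uniform degree bound. The proof of Lemma 3.3 suggests a weaker condition, stated in terms of
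$$
c_k=\sum_ia_{ik}=\sum_{i\in N(k)}\frac1{d_i}\le d_k,
$$
the total weight of node $k$ in other nodes' friend averages. The following extension (proved in Section A.4) is not used in the preceding theorems.

**Proposition 6.1** (Unbounded degrees). *Theorems 4.2(b) and 5.1(b), and the estimate $\operatorname{Var}(Z_n)=\Theta(n^{-2})$, remain true when Assumption 3.1 is replaced by*
$$
\sum_kc_k^3=o(n^{3/2}).
\tag{6.1}
$$

Condition (6.1) holds for regular networks of any degree, since there $c_k\le1$. It also holds whenever the maximum degree is $o(n^{1/6})$.

Suppose, for instance, that given the labels the edges are independent with probabilities at most $\lambda/n$. Then $\Pr(\max_kd_k\ge r)\le n\lambda^r/r!$, which is summable for $r=\lceil n^{1/7}\rceil$. So (6.1) holds almost surely in the Erdős–Rényi and graphon models of fixed expected degree that RLR simulate.

## 7. Discussion

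Both estimators are built from independent noisy labels that interact only in pairs, along edges. This structure is enough for a direct proof of normality. The absence of self-loops identifies the means, the hypotheses supply the limiting variances, and Lemma 3.3 gives the limiting distribution.

The lemma does not depend on the set in which labels take values. It can therefore also be applied to attributes with more than two categories, an extension that RLR propose.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.3: Normal approximation

Implied constants depend only on $K$ and $\Delta$.

For each edge with $j<k$, subtract $\mathbf E[f_{jk}\mid X_j]$ from the edge term and add it to the term of node $j$. Then center every node term. This gives
$$
F-\mathbf EF=\sum_{j\le k}Y_{jk},
$$
where $Y_{jk}=O(1)$ is a function of $(X_j,X_k)$ that integrates to zero over $X_k$, and $Y_{jk}=0$ unless $j=k$ or $j\in N(k)$. Put
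$$
D_k=\sum_{j=1}^kY_{jk},\qquad W_k=D_1+\dots+D_k,\qquad s_k=\mathbf ED_k^2,\qquad \varphi_k=\mathbf Ee^{\mathrm itW_k}.
$$
The variable $D_k=O(1)$ integrates to zero over $X_k$, and $W_{k-1}$ does not involve $X_k$. Hence $\operatorname{Var}F=\sum_ks_k=O(n)$. For the same reason, the linear term vanishes when we expand $e^{\mathrm itD_k}$:
$$
\varphi_k=\varphi_{k-1}-\frac{t^2}2\,\mathbf E\big[D_k^2e^{\mathrm itW_{k-1}}\big]+O(|t|^3).
\tag{A.1}
$$

Delete from $W_{k-1}$ the at most $\Delta(\Delta+1)$ terms $Y_{jl}$ that involve a neighbor of $k$. The remainder $W'$ shares no variable with $D_k$, so the two are independent. Also $e^{\mathrm itW'}=e^{\mathrm itW_{k-1}}+O(|t|)$. Therefore
$$
\mathbf E\big[D_k^2e^{\mathrm itW_{k-1}}\big]=s_k\,\mathbf Ee^{\mathrm itW'}+O(|t|)=s_k\varphi_{k-1}+O(|t|).
\tag{A.2}
$$

Since $|e^{-u}-1+u|\le\min\{u,u^2\}\le u^{3/2}$ for $u\ge0$, (A.1) and (A.2) give
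$$
\varphi_k=e^{-t^2s_k/2}\varphi_{k-1}+O(|t|^3).
\tag{A.3}
$$
The multipliers lie in $(0,1]$, so iterating from $\varphi_0=1$ proves (3.1).

Replacing $t$ by $t/\sqrt n$ makes the error $O(|t|^3/\sqrt n)$, and Lévy's theorem gives the last assertion. ∎

### A.2. Proof of Theorem 4.2: Binary labels

Let $m=\#(\mathcal A)$ and $K=1/(1-2p)$. The $w_i$ are independent, and $\mathbf Ew_i=\mathbf 1\{l_i=a\}$. Both $|w_i|$ and $|1-w_i|$ are at most $K$.

*The numerator.* Since $\sum_ja_{ij}=\mathbf 1\{d_i>0\}$, we have $\tilde\rho_i=\sum_ja_{ij}(1-w_j)$. Thus
$$
F_n:=S_{1,n}-\theta_nS_{0,n}=\sum_{i,j}a_{ij}w_i(1-w_j)-\theta_n\sum_iw_i
$$
is a network sum with bound $2K^2$. As $a_{ii}=0$, independence gives $\mathbf EF_n=\sum_{i\in\mathcal A}\rho_i-\theta_nm=0$. By Lemma 3.3, $F_n/\sqrt n=O_p(1)$. In case (b),
$$
\operatorname{Var}(F_n)/n=(-\theta_n,1)\,\Sigma_n\,(-\theta_n,1)^\top\to\zeta^\top\Sigma\zeta,
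$$
so the lemma gives $F_n/\sqrt n\Rightarrow\mathcal N(0,\zeta^\top\Sigma\zeta)$.

*The denominator.* The variable $S_{0,n}-m$ is a sum of $n$ independent centered terms bounded by $K$, so its fourth moment is at most $3K^4n^2$. Since $m/n\to\pi_{\mathcal A}>0$, Markov's inequality gives $S_{0,n}/n\xrightarrow{p}\pi_{\mathcal A}$ and $\Pr(S_{0,n}<m/2)=O(n^{-2})$. With probability tending to one, therefore, $B_n=S_{0,n}$ and
$$
\sqrt n(\hat\theta_n-\theta_n)=\frac{F_n/\sqrt n}{S_{0,n}/n}.
\tag{A.4}
$$

*The Laplace noise.* Conditioning on the noisy labels gives $\mathbf EZ_n=0$ and $\operatorname{Var}Z_n=2\kappa^2\,\mathbf EB_n^{-2}$. Since $1\le B_n\le Kn$ and $B_n\ge S_{0,n}$,
$$
(Kn)^{-2}\le\mathbf EB_n^{-2}\le\frac4{m^2}+\Pr(S_{0,n}<m/2)=O(n^{-2}).
$$
Hence $\operatorname{Var}Z_n=\Theta(n^{-2})$ and $\sqrt nZ_n\xrightarrow{p}0$. The remaining claims follow from (A.4) and Slutsky's lemma. ∎

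### A.3. Proof of Theorem 5.1: Continuous labels

The coordinates of $M_n$ are
$$
\sum_i\hat x_i,\qquad\sum_{i,j}a_{ij}\hat x_j,\qquad\sum_i\hat x_i^2,\qquad\sum_{i,j}a_{ij}\hat x_i\hat x_j.
$$
Every fixed linear combination of them is a network sum whose bound does not depend on $n$. By Lemma 3.3, $\bar M_n-\mu_n=O_p(n^{-1/2})$. Since $a_{ii}=0$,
$$
\mu_n=\frac1n\sum_i(x_i,\ y_i,\ x_i^2+\sigma_z^2,\ x_iy_i)^\top.
$$
At $\mu_n$, the numerator and denominator of $h$ are therefore $\beta_nv_n$ and $v_n$.

Set
$$
\bar M_n'=\bar M_n+n^{-1}(0,0,\sigma_z^2,L_1)^\top.
$$
By substitution, the algorithm returns a slope exactly when the denominator of $h$ is positive at $\bar M_n'$, and that slope is $h(\bar M_n')$. The scale of $L_1$ is bounded, so $\bar M_n'-\bar M_n=O_p(1/n)$.

(a) The $\mu_n$ are bounded and $\bar M_n'-\mu_n\xrightarrow{p}0$. The numerator and denominator of $h$ are polynomials, so their values at $\bar M_n'$ converge in probability to $\beta v$ and $v>0$. Both claims follow.

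(b) Choose a ball around $\mu$ on which the denominator of $h$ is positive. It contains $\mu_n$, $\bar M_n$ and $\bar M_n'$ with probability tending to one, so $\Pr(\perp)\to0$. All three vectors tend to $\mu$ in probability, and $\nabla h$ is continuous there. For both $U_n=\bar M_n$ and $U_n=\bar M_n'$, the mean value theorem thus gives
$$
\sqrt n\big(h(U_n)-\beta_n\big)=\frac{\nabla h(\mu)^\top(M_n-\mathbf EM_n)}{\sqrt n}+o_p(1).
$$
The leading term is the same for the two choices, and its variance tends to $\tau^2$. Lemma 3.3 and Slutsky's lemma complete the proof. ∎

### A.4. Proof of Proposition 6.1: Unbounded degrees

Sections A.2 and A.3 use the degree bound only through Lemma 3.3. In case (b) of either theorem, the required variance bounds already follow from the assumed covariance limit. It therefore suffices to replace (3.1).

For some constant $K$, the network sums in those proofs satisfy $|f_k|\le K$ and $|f_{jk}|\le K(a_{jk}+a_{kj})$. In the notation of Section A.1, put $\gamma_{jk}=\gamma_{kj}=\|Y_{jk}\|_\infty$ for $j\le k$, and $R_k=\sum_j\gamma_{jk}$. Since $\sum_j(a_{jk}+a_{kj})\le1+c_k$, the edge terms contribute at most $2K(1+c_k)$ to $R_k$, and the node term at most $2K(2+c_k)$. Thus
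$$
|D_k|\le R_k\le6K(1+c_k).
$$
The two Taylor remainders, in (A.1) and in the passage to (A.3), are each at most $|t|^3R_k^3$.

For (A.2), expand $D_k^2=\sum_{j,l\le k}Y_{jk}Y_{lk}$ and treat each product separately. Deleting the terms of $W_{k-1}$ that involve $j$ or $l$ makes it independent of $Y_{jk}Y_{lk}$, and changes it by at most $R_j+R_l$. Summed over $k$, the errors in (A.2) are therefore at most
$$
2|t|\sum_{j,l,k}\gamma_{jk}\gamma_{lk}(R_j+R_l)
=4|t|\sum_{j,k}\gamma_{jk}R_jR_k
\le4|t|\sum_kR_k^3,
$$
by $2R_jR_k\le R_j^2+R_k^2$ and the symmetry of $\gamma$.

These errors enter (A.1) with the factor $t^2/2$, so the iteration proves (3.1) with right-hand side $4|t|^3\sum_kR_k^3$. After $t$ is replaced by $t/\sqrt n$, this tends to zero by (6.1). ∎
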